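# Exact Oracle Inequalities for Sampling-Based Planning and Their Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning with a generative model and a class $\mathcal F$ of value functions, in discounted Markovian decision problems whose transition densities are bounded but unknown. The finite-time bound of Munos and Szepesvári for this setting contains a large multiple of the inherent Bellman error of $\mathcal F$. We replace that term by the loss of the best policy that is greedy, up to a tolerance $\alpha$, for a member of $\mathcal F$. The leading constant is one, and neither realizability nor Bellman completeness is assumed. We also determine the cost of this guarantee. With the other parameters fixed, the worst-case number of simulator calls for excess loss $\epsilon$ is
$$\alpha^{-2}\epsilon^{-2}\exp\big(\Theta(\sqrt{\log(1/\epsilon)})\big),$$
up to the metric entropy of $\mathcal F$, for a range of $\alpha$ that includes $\alpha=\epsilon$. For explicitly given policies, the same holds without the factor $\alpha^{-2}$. Thus the Monte-Carlo exponent is attainable, but the Monte-Carlo rate is not, even up to logarithmic factors.

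**Keywords:** fitted value iteration, generative model, oracle inequality, agnostic reinforcement learning, reduced basis methods, minimax rates

## 1. Introduction

Many control problems come with a simulator but have too many states to enumerate. The usual remedy is to select a value function from a class $\mathcal F$ and act greedily with respect to it. Munos and Szepesvári (2007) analysed the most common selection method, sampling-based fitted value iteration (FVI). When the transition densities with respect to the sampling distribution $\mu$ are bounded by $C$, their Theorem 2 gives, with high probability,
$$\|V^*-V^{\pi_K}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\,C^{1/p}\,d_{p,\mu}(T\mathcal F,\mathcal F)+\epsilon. \tag{1}$$
Here $d_{p,\mu}(T\mathcal F,\mathcal F)=\sup_{f\in\mathcal F}\inf_{g\in\mathcal F}\|g-Tf\|_{p,\mu}$ is the inherent Bellman error. The number of simulator calls is of order $\epsilon^{-(2p+2)}$, up to logarithms.

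The first term of (1) can be large even when $\mathcal F$ contains a function whose greedy policy is optimal. Supervised learning offers a better guarantee, the *exact oracle inequality*: about $\epsilon^{-2}$ samples suffice to come within $\epsilon$ of the best member of the class, however good or bad that member is. Our goal is to find the price of such a guarantee in planning.

Two recent results frame the question. Xi and Xie (2026) obtain the rate $\epsilon^{-2}$ when the class contains the optimal action-value function. Krishnamurthy, Li and Sekhari (2025) compete with an arbitrary policy class at polynomial cost, but only in Block MDPs with few latent states.

We prove an exact oracle inequality for every MDP covered by (1), at a cost that exceeds the Monte-Carlo rate by a factor $\exp(O(\sqrt{\log(1/\epsilon)}))$. We then show that a factor of this form is necessary, even with $\gamma=1/2$, $C=15$ and a fixed number of actions.

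The result has two limits. First, Munos and Szepesvári also prove a weighted-norm bound under a weaker concentrability condition, whereas we work under the bounded-density condition throughout. Second, our algorithm is not FVI. It is economical in simulator calls, but it searches a finite set exhaustively, and we make no claim about running time.

Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 analyses one stage of it and then a sequence of stages. The main theorem is in Section 5 and the matching lower bound is in Section 6. Section 7 discusses earlier work. Proofs are in the appendices.

## 2. Markovian Decision Problems

We consider a Markovian decision problem (MDP) with state space $\mathcal X$, action set $\mathcal A$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. A *call* to the generative model at $(x,a)$ returns a fresh reward and next state. Put $A=|\mathcal A|$, $H=1/(1-\gamma)$ and
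$$(P^ag)(x)=\int g(y)P(dy|x,a),\qquad Q_f(x,a)=r(x,a)+\gamma (P^af)(x),\qquad Tf=\max_aQ_f(\cdot,a).$$
For a stationary randomized policy $\pi$, the operators $P^\pi$ and $T^\pi$ average over $a\sim\pi(\cdot|x)$. The value of $\pi$ is $V^\pi$, and the optimal value is $V^*$. We write $\rho g=\int g\,d\rho$.

**Assumption A0 [Regularity]** The state space is standard Borel and $\mathcal A$ is finite. Rewards lie in $[-(1-\gamma),1-\gamma]$. Members of $\mathcal F$ are measurable and take values in $[-1,1]$.

For bounded rewards, the last two conditions only fix the unit in which values are measured.

**Assumption A1 [Bounded densities]** The planner is given a distribution $\mu$ and a number $C$ such that $P(\cdot|x,a)\le C\mu(\cdot)$ for all $x$ and $a$.

This is Assumption A1 of Munos and Szepesvári, now also called pushforward concentrability. By Jensen's inequality it implies
$$\|P^\pi g\|_\infty\le C^{1/p}\|g\|_{p,\mu}\qquad(p\ge1). \tag{2}$$
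An unmarked norm $\|g\|$ means $\|g\|_{2,\mu}$.

Greedy actions can be found from samples only up to a tolerance. Following Munos and Szepesvári, we call an action *$\alpha$-greedy* for $f$ at $x$ if $Q_f(x,a)\ge(Tf)(x)-\alpha$. The performance guaranteed by $f$ is
$$V_{f,\alpha}(x)=\inf\{V^\pi(x):\ \pi\text{ is stationary and takes only actions that are $\alpha$-greedy for }f\}.$$
If the best action leads by more than $\alpha$ at every state, this is the value of the greedy policy.

Finally, put
$$\Lambda=2ACH,\qquad \Phi(\epsilon)=\Lambda^{c_0}\exp\Big(c_0\sqrt{\log\Lambda\,\log(1/\epsilon)}\Big),$$
where $c_0$ is an absolute constant that may increase from one statement to the next. For every $\nu>0$ we have $\Phi(\epsilon)\le\Lambda^{c_0+c_0^2/(4\nu)}\epsilon^{-\nu}$.

## 3. Sampling-Based Residual Correction

The algorithm trains a simulation routine that evaluates all candidate policies at once, and then uses it to select one.

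**Candidates.** Let $\mathcal F_0\subset\mathcal F$ be an $\alpha/(4C)$-net of $\mathcal F$ in $L^1(\mu)$, of finite size $\mathcal N$. Constructing it requires no calls. For $g\in\mathcal F_0$, the policy $\pi_g$ draws
$$m_0=\lceil32\alpha^{-2}\log(16AH/\epsilon)\rceil$$
transitions for each action at the current state and maximizes the resulting estimate of $Q_g$. The same draws serve every $g$.

More generally, a finite class $\Pi$ of stationary policies has *action cost* $m$ if, at any state $x$, some routine uses at most $m$ calls to produce actions $(a_\pi)_{\pi\in\Pi}$ with $a_\pi\sim\pi(\cdot|x)$. The class above has $m=Am_0$. Explicitly given policies have $m=0$.

A *rollout* of $\pi$ follows $\pi$, stops after each transition with probability $1-\gamma$, and returns $H$ times the last reward. Its output $G^\pi$ satisfies $|G^\pi|\le1$ and $\mathbb E_xG^\pi=V^\pi(x)$. We count work in *units*. A unit is either one rollout, or one transition together with at most one run of the action routine.

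**Samplers.** A *sampler* is a randomized routine that starts from a state and returns a vector $(Z^\pi)_{\pi\in\Pi}$. For any output $Y$ of such a routine, let $\|Y\|_\circ^2=\int\mathbb E_x[Y^2]\,\mu(dx)$. Define the bias $\Delta^\pi(x)=V^\pi(x)-\mathbb E_xZ^\pi$.

For $0<\beta\le1$ and $s,B\ge1$, the sampler has *type* $(\beta,s,B,W)$ if a run uses at most $W$ units and
$$\|\Delta^\pi\|\le\beta,\qquad\|Z^\pi\|_\circ\le s,\qquad|Z^\pi|\le B\qquad\text{for all }\pi\in\Pi.$$
The zero sampler has type $(1,1,1,0)$.

**Backups.** Suppose a routine uses $W$ units and returns outputs $Y^\pi$, possibly several for each policy. Its *backup* at $x$ first generates the actions $(a_\pi)$. For every action $a$, it then draws a fresh transition $(R_a,X_a)$ and runs the routine from $X_a$, obtaining $Y_a^\pi$. It returns
$$\mathsf BY^\pi=R_{a_\pi}+\gamma Y^\pi_{a_\pi}.$$
A backup uses at most $A(1+W)$ units and applies $T^\pi$ to the mean of $Y^\pi$.

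**Refinement.** The input is a sampler of type $(\beta,s,B,W)$ and a factor $\kappa\in(0,1]$. Set
$$\tau=\frac{\kappa}{8HC},\qquad K=\Big\lceil\frac{3AC}{\tau^2}\Big\rceil,\qquad t=2\sqrt C\,\tau\beta .$$
We keep a list $\pi_1,\dots,\pi_k$, initially empty. From a given state, run the sampler once and make one independent rollout of each listed policy. This produces
$$Y^{\pi,c}=Z^\pi+\sum_{l=1}^kc_l\,(G^{\pi_l}-Z^{\pi_l}) \tag{3}$$
for all $\pi\in\Pi$ and $c\in\mathbb R^k$ at once. The Bellman residual of the mean of $\mathsf BY^{\pi,c}$ is
$$g^{\pi,c}(x)=\mathbb E_x\big[\mathsf B^2Y^{\pi,c}-\mathsf BY^{\pi,c}\big].$$
Let $\Gamma_k=\{c\in(\tau/K)\mathbb Z^k:|c|_2\le\sqrt2\}$. Repeat the following round, with fresh samples each time.

1. For all $(\pi,c)\in\Pi\times\Gamma_k$, estimate $\|Y^{\pi,c}\|_\circ$ with tolerance $s$ and $\|g^{\pi,c}\|$ with tolerance $t$. Use Lemma 1 below, with the parameters given in Appendix A.2. All pairs share the same draws.
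2. Accept a pair if its two estimates are at most $5s$ and $3t$, respectively.
3. If every $\pi$ has an accepted vector $c(\pi)$, return the sampler $(\mathsf BY^{\pi,c(\pi)})_{\pi\in\Pi}$. Otherwise append to the list one policy that has no accepted vector.

If the list reaches length $K$, stop and return the zero sampler.

**Training and selection.** Training applies $J$ refinements to the zero sampler, followed by one more backup. Selection runs the trained sampler repeatedly from the initial state and estimates every policy's value by a median of means. The controller then follows a candidate with the largest estimate. We denote the resulting policy by $\hat\pi$.

## 4. Approximating All Policy Values

### 4.1 Finite-Sample Bounds

The tests in a refinement use the following estimate.

**Lemma 1** *Suppose that $\xi$ can be sampled, and that $\zeta$ can be sampled repeatedly given $\xi$. Let $g(\xi)=\mathbb E[\zeta|\xi]$, and assume $|g|\le b$ and $\mathbb E\operatorname{Var}(\zeta|\xi)\le\sigma^2$. Then $(\mathbb Eg^2)^{1/2}$ can be estimated within $t$, with probability at least $1-\delta$, from*
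$$\lceil8\log(1/\delta)\rceil\cdot\lceil16b^2/t^2\rceil\cdot\max\{1,\lceil16\sigma^2/t^2\rceil\}$$
*draws of $\zeta$.*

The next lemma is the core of the upper bound.

**Lemma 2** *Assume A0 and A1. With probability at least $1-\delta$, a refinement turns a sampler of type $(\beta,s,B,W)$ into one of type*
$$\big(\kappa\beta,\ \ 6\sqrt C\,s,\ \ 3\sqrt K\,B,\ \ A(1+W+K)\big).$$
*It uses $O\big(A^2K^6(W+K)(B^2+s^2/\beta^2)\log(2|\Pi|/\delta)\big)$ units.*

Every rejected policy supplies a new orthogonal direction on which the transition operator is not small. By Bessel's inequality, bounded densities allow fewer than $K$ such directions, regardless of the size of $\Pi$.

For the rate, it is essential that $s$ grows by a factor independent of $\kappa$. The triangle inequality applied to (3) would give a factor of order $\sqrt K$. Over all refinements, this would cost a second factor $\epsilon^{-2}$. We avoid it by orthogonalizing in a space that records the sampler's noise as well as its bias.

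### 4.2 Bounds for Repeated Refinement

With $J$ refinements, each must reduce the bias by about $\epsilon^{1/J}$. The total cost is then of order $\Lambda^{O(J)}\epsilon^{-2-14/J}$. Optimizing $J$ gives the following result.

**Proposition 3** *Assume A0 and A1, let $\Pi$ have action cost $m$, and let $\epsilon,\delta\in(0,1)$. Put*
$$n=(m+1)\,\Phi(\epsilon)\,\epsilon^{-2}\log(2|\Pi|/\delta).$$
*Training makes at most $n$ calls and, with probability at least $1-\delta$, produces a sampler with the following property. For any initial distribution $\rho$ that can be sampled, at most $n$ further calls estimate all the values $\rho V^\pi$, $\pi\in\Pi$, within $\epsilon$, with probability at least $1-\delta$.*

## 5. Main Results

**Theorem 4** *Assume A0 and A1, and let $\alpha,\epsilon,\delta\in(0,1)$. The algorithm of Section 3 can be run with at most*
$$n=\frac{\Phi(\epsilon)}{\alpha^2\epsilon^2}\,\log\frac{2\mathcal N}{\delta}$$
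*calls for training and selection together, so that the following statements hold.*

*(i) With probability at least $1-\delta$ over training,*
$$V^{\hat\pi}(x)\ge V_{f,\alpha}(x)-\epsilon\qquad\text{for all }x\in\mathcal X\text{ and }f\in\mathcal F.$$
*In particular, for every distribution $\rho$ and every $p\ge1$,*
$$\|V^*-V^{\hat\pi}\|_{p,\rho}\le\inf_{f\in\mathcal F}\|V^*-V_{f,\alpha}\|_{p,\rho}+\epsilon, \tag{4}$$
*and the same holds in the supremum norm.*

*(ii) If selection is instead carried out once for a given initial distribution $\rho$, it returns $\hat g\in\mathcal F$ such that $\rho V^{\pi_{\hat g}}\ge\sup_{f\in\mathcal F}\rho V_{f,\alpha}-\epsilon$, with probability at least $1-\delta$.*

*For a finite class $\Pi$ of explicitly given policies, both statements hold with the values $V^\pi$, $\pi\in\Pi$, as comparators, and with $n=\Phi(\epsilon)\epsilon^{-2}\log(2|\Pi|/\delta)$.*

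If $\mathcal F$ has pseudo-dimension $d$, its $L^1(\mu)$ packing number at radius $u$ is at most $e(d+1)(4e/u)^d$ (Haussler, 1995, Corollary 3, rescaled to $[-1,1]$). In that case $\log\mathcal N=O((d+1)\log(2C/\alpha))$. The last part of the theorem covers finite classes of action-value functions, since their greedy policies are explicit.

The oracle inequality implies (1), for all $p$ simultaneously.

**Corollary 5** *On the event of Theorem 4(i), for every $p\ge1$,*
$$\|V^*-V^{\hat\pi}\|_\infty\le\frac{2\gamma C^{1/p}}{1-\gamma}\min\Big\{\inf_{f\in\mathcal F}\|f-V^*\|_{p,\mu},\ \frac{d_{p,\mu}(T\mathcal F,\mathcal F)}{1-\gamma}\Big\}+\frac{\alpha}{1-\gamma}+\epsilon.$$

Taking $\alpha=(1-\gamma)\epsilon$ recovers (1), with $2\epsilon$ in place of $\epsilon$. For finite pseudo-dimension this takes $\epsilon^{-4-o(1)}$ calls, which improves the exponent $2p+2$ for every $p>1$. For fixed $\alpha$, the excess loss in (4) decreases as $n^{-1/2+o(1)}$.

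Inequality (4) can be much stronger than the corollary, because it depends only on which actions $f$ favours. For example, if $\mathcal F$ contains $V^*$ plus a constant, the infimum in (4) is at most $\alpha/(1-\gamma)$, whatever the two errors in Corollary 5 may be.

## 6. Lower Bounds

An *$(n,m)$-planner* knows $\mathcal X,\mathcal A,\gamma,\mu$, the comparison class and the initial state $x_0$. It first makes at most $n$ adaptive calls at arbitrary state-action pairs. It then controls the MDP with any randomized, history-dependent policy. At each step, this policy may make $m$ further calls at the current state. The algorithm of Theorem 4 has this form, as does FVI followed by sampled greedy control. The policy need not come from the comparison class.

**Theorem 6** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $A\ge64$ be a multiple of four, let $\epsilon\le\min\{\epsilon_0,A^{-3}\}$, and put $\Psi=\sqrt{\log A\,\log(1/\epsilon)}$. In each case below there is a family of finite MDPs with $A$ actions and $\gamma=1/2$, satisfying A0 and A1 with a common $\mu$ and $C=15$.*

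*(i) Let $\epsilon^2\le\alpha\le e^{-\Psi}$ and $m<\infty$. There is a class $\mathcal F$ with $|\mathcal F|\le e^\Psi$ such that every $(n,m)$-planner with*
$$n\le\alpha^{-2}\epsilon^{-2}e^{\Psi/20}$$
*has expected return at most $\max_{f\in\mathcal F}V_{f,\alpha}(x_0)-\epsilon$ in some MDP of the family.*

*(ii) There is a class $\Pi$ of explicit deterministic policies with $|\Pi|\le e^\Psi$ such that every $(n,0)$-planner with $n\le\epsilon^{-2}e^{\Psi/20}$ has expected return at most $\max_{\pi\in\Pi}V^\pi(x_0)-\epsilon$ in some MDP of the family.*

For these parameters, $\Lambda=60A$ and $\log A\le\Psi$, so $\Phi(\epsilon)=e^{O(\Psi)}$. Theorem 4 with $\delta$ of order $\epsilon$ also bounds the expected shortfall. Hence, for these values of $C$ and $\gamma$ and for classes of size at most $e^\Psi$, the minimax numbers of calls in the two cases are
$$\frac{\exp\big(\Theta(\sqrt{\log A\,\log(1/\epsilon)})\big)}{\alpha^2\epsilon^2}\qquad\text{and}\qquad\frac{\exp\big(\Theta(\sqrt{\log A\,\log(1/\epsilon)})\big)}{\epsilon^2}.$$
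Larger classes cost at most their entropy as an extra factor.

In the construction, each of $k$ policies owns a hidden sign. The sign passes through $L$ noisy transitions, and is erased if the planner departs from that policy. One policy starts with a biased sign and gains $2\epsilon$. A simulated path preserves only a few signs if $L$ is of order $\log k/\log A$, so the policies must essentially be tested separately. To keep the densities bounded, we attenuate each sign by a power of $k$ at every step. Thus $\epsilon=k^{-\Theta(L)}$, which gives $\log k=\Theta(\Psi)$.

## 7. Discussion of Related Work

Several refinements of (1) retain a measure of value approximation. Farahmand, Munos and Szepesvári (2010) sharpen the concentrability coefficients. Chen and Jiang (2019) obtain the rate $\epsilon^{-2}$ for action-value classes under completeness. Scherrer and Lesner (2012) save a horizon factor with non-stationary policies, which lie outside our comparison class.

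Completeness can be replaced by realizability under A1-type coverage (Xie and Jiang, 2021) or with a simulator (Mhammedi, Foster and Rakhlin, 2024). The sharpest such result known to us is Theorem 1 of Xi and Xie (2026). In our units, it uses $\tilde O(CH\epsilon^{-2}\log(|\mathcal F|/\delta))$ calls when $Q^*\in\mathcal F$, where $C$ is an all-policy concentrability coefficient. Their coverage condition is weaker than ours and their dependence on $C$ and $H$ is better. Theorem 4 removes realizability while keeping the exponent of $\epsilon$. Theorem 6 shows that removing it must cost more than any power of $\log(1/\epsilon)$.

The closest earlier work is that of Krishnamurthy, Li and Sekhari (2025). They compete with an arbitrary policy class in finite-horizon Block MDPs, using a local simulator and reset distributions that satisfy A1 stage by stage. Their bound is polynomial in the number of latent states. Our algorithm needs only the same access, since it calls the simulator at initial states, at draws from $\mu$, and at states it has already generated.

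Their setting reduces to ours. For horizon $H_0$, add an absorbing state, take $\gamma=1-1/(2H_0)$, and multiply the reward at stage $h$ by $(1-\gamma)\gamma^{H_0-h}$. Let $\mu$ be the uniform mixture of the reset distributions and the absorbing state. This multiplies $C$ by $H_0+1$, and all initial values by a common factor of at least $1/(4H_0)$. Theorem 4 therefore gives the rate $\epsilon^{-2-o(1)}$ in their setting, without any latent-state structure. With resets alone, Li (2026) shows that the dependence on the horizon is $\exp(\Theta(\sqrt{H_0}))$, even for realizable policy classes.

Our proofs borrow several ideas:

- Branching over all actions to evaluate many policies is the trajectory-tree method of Kearns, Mansour and Ng (1999). Their trees have the depth of the horizon, while ours have depth $O(J)$.
- Rust (1997) exploited bounded densities when these are known. Amortila et al. (2024) showed that such kernels are approximately of low rank.
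- Enlarging a list of solutions until a residual test succeeds is the greedy reduced basis method (Binev et al., 2011). Boyaval and Lelièvre (2009) and Billaud-Friess et al. (2023) give Monte-Carlo versions.
- Repeated correction of a Monte-Carlo estimate goes back to Halton (1962). Munos (2006) applies it to a single policy.
- The lower bound uses the decay of information in broadcasting on trees (Evans et al., 2000), and the fact that conditioning cannot strengthen an edge (Berger et al., 2005). Hiding latent states behind random names follows Sekhari et al. (2021) and Krishnamurthy, Li and Sekhari (2025).

The ingredients we believe to be new are the refinement with controlled variance and the construction that matches its cost.

## 8. Conclusions

Under bounded transition densities, the inherent Bellman error in (1) can be replaced by the loss of the best $\alpha$-greedy policy in the class. The price over the Monte-Carlo rate is $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$.

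We have not optimized the constant in this exponent or the dependence on $C$ and $H$. Theorem 6 does not cover controllers that continue to simulate several steps ahead while acting, and we do not know whether they can do better. A computationally efficient version of the refinement is also left open.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Let $N=\lceil16b^2/t^2\rceil$ and $M=\max\{1,\lceil16\sigma^2/t^2\rceil\}$. Draw $\xi_1,\dots,\xi_N$, and let $\bar\zeta_i$ be the average of $M$ draws given $\xi_i$. Put
$$a^2=\mathbb Eg^2,\qquad a_N^2=\frac1N\sum_ig(\xi_i)^2,\qquad\hat a^2=\frac1N\sum_i\bar\zeta_i^2.$$
The triangle inequality in $\mathbb R^N$ gives $\mathbb E(\hat a-a_N)^2\le\sigma^2/M$. If $a>0$, then
$$\mathbb E(a_N-a)^2\le\frac{\mathbb E(a_N^2-a^2)^2}{a^2}\le\frac{\mathbb Eg^4}{Na^2}\le\frac{b^2}{N}.$$
If $a=0$, then $a_N=0$ almost surely.

Thus $\mathbb E(\hat a-a)^2\le t^2/4$, and $\mathbb P(|\hat a-a|>t)\le1/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$ independent copies of $\hat a$ fails with probability at most $\delta$. ∎

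### A.2 Proof of Lemma 2

**Moments of a backup.** Since $|R|\le1-\gamma$, convexity gives $(R+\gamma Y)^2\le(1-\gamma)+\gamma Y^2$. Together with A1, this shows that for $s'\ge1$,
$$\|Y\|_\circ\le s'\quad\Longrightarrow\quad\sup_x\mathbb E_x(\mathsf BY)^2\le Cs'^2\ \text{ and }\ \sup_x\mathbb E_x(\mathsf B^2Y)^2\le Cs'^2. \tag{5}$$
The second bound follows from the first without another use of A1. A backup also preserves any almost-sure bound that is at least one.

**The residual.** Put $h^{\pi,c}=\Delta^\pi-\sum_lc_l\Delta^{\pi_l}$. We drop the superscripts when they are clear. The means of $Y$, $\mathsf BY$ and $\mathsf B^2Y$ are $V^\pi-(\gamma P^\pi)^ih$ for $i=0,1,2$. Hence
$$g=(I-\gamma P^\pi)\gamma P^\pi h,\qquad\gamma P^\pi h=\sum_{i\ge0}(\gamma P^\pi)^ig.$$
Using (2), $C\ge1$, and the fact that $P^\pi$ does not increase the supremum norm, we obtain
$$\|g\|_\infty\le2\sqrt C\|h\|,\qquad\|g\|\le2\sqrt C\|P^\pi h\|,\qquad\|\gamma P^\pi h\|\le H\sqrt C\|g\|. \tag{6}$$

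**The tests.** We have $K\ge192$, and $|c|_1\le\sqrt{2K}$ on $\Gamma_k$. Therefore
$$|Y^{\pi,c}|\le3\sqrt KB,\qquad\|h^{\pi,c}\|\le2\sqrt K\beta,\qquad\|g^{\pi,c}\|_\infty\le4\sqrt{CK}\beta.$$

For the first test, apply Lemma 1 with $\xi$ a complete run started from $\mu$, $\zeta=Y^{\pi,c}$, $b=3\sqrt KB$, $\sigma=0$ and tolerance $s$.

For the second, take $\xi\sim\mu$, $\zeta=\mathsf B^2Y^{\pi,c}-\mathsf BY^{\pi,c}$, $b=4\sqrt{CK}\beta$, $\sigma=12\sqrt Cs$ and tolerance $t$. By (5), this value of $\sigma$ is valid for every pair with $\|Y^{\pi,c}\|_\circ\le6s$.

There are at most $K$ rounds, and $|\Gamma_k|\le(4K/\tau)^K$. Give each estimate failure probability $\delta/(2K|\Pi|(4K/\tau)^K)$. Conditionally on the past, the list in a round is fixed and its samples are fresh. So with probability at least $1-\delta$, every first estimate is accurate, and every second estimate is accurate for pairs with $\|Y\|_\circ\le6s$. We work on this event. It has two consequences:

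- **(a)** Every accepted pair satisfies $\|Y\|_\circ\le6s$ and $\|g\|\le4t$.
- **(b)** Every tested pair with $\|Y\|_\circ\le4s$ and $\|g\|\le2t$ is accepted.

By (a) and (6), a sampler returned in step 3 has bias at most $4H\sqrt Ct=\kappa\beta$. Its other three parameters follow from (5), the bound on $|Y|$, and the cost of a backup. It remains to show that the list never reaches length $K$.

**What a rejection implies.** Consider the Hilbert space $\mathcal H=L^2(\mu)\oplus L^2_\circ\oplus\mathbb R^\Pi$. Here $L^2_\circ$ consists of the square-integrable functions of one run of the input sampler started from $\mu$. Define
$$v_\pi=(\Delta^\pi/\beta,\ Z^\pi/s,\ \mathbf e_\pi),$$
where $\mathbf e_\pi$ is a coordinate vector. Then $\|v_\pi\|_{\mathcal H}^2\le3$.

Assume inductively that the listed policies are distinct, and fix $\pi$. Let $u=v_\pi-\sum_lc_lv_{\pi_l}$ be the component of $v_\pi$ orthogonal to the listed vectors. We claim that
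$$\frac{\|h^{\pi,c}\|^2}{\beta^2}+\frac{\|Z^\pi-\sum_lc_lZ^{\pi_l}\|_\circ^2}{s^2}+|c|_2^2\le2. \tag{7}$$
If $\pi$ is not listed, the left side equals $\|u\|_{\mathcal H}^2-1$. If it is listed, then $u=0$ and $c$ is a coordinate vector, so the left side equals one. This proves (7).

Given the starting state, the rollouts in (3) are independent of each other and of the sampler. Splitting the second moment into squared mean and variance, and using (7), gives
$$\|Y^{\pi,c}\|_\circ^2\le\|V^\pi-h^{\pi,c}\|^2+\Big\|Z^\pi-\sum_lc_lZ^{\pi_l}\Big\|_\circ^2+|c|_2^2\le(1+\sqrt2)^2+2s^2\le9s^2.$$

Round each coordinate of $c$ towards zero to obtain $\tilde c\in\Gamma_k$, with $|c-\tilde c|_1\le\tau$. Then
$$\|Y^{\pi,\tilde c}\|_\circ\le3s+\tau(1+s)\le4s.$$
Rounding changes $h$ by at most $\tau\beta$ in norm. Since $g$ is linear in $h$, (6) gives
$$\|g^{\pi,\tilde c}\|\le2\sqrt C\|P^\pi h^{\pi,c}\|+t.$$
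By (b), a policy with no accepted vector must therefore satisfy
$$\|P^\pi h^{\pi,c}\|>\tau\beta. \tag{8}$$
In particular $u\ne0$, so this policy is not already listed.

**The length of the list.** The appended policies give nonzero orthogonal vectors $u_1,\dots,u_k$, each of squared norm at most 3. Write their first components as $h_l/\beta$. For fixed $(x,a)$, let
$$\phi=\big(dP(\cdot|x,a)/d\mu,\ 0,\ 0\big).$$
Then $\|\phi\|_{\mathcal H}^2\le C$ and $\langle\phi,u_l\rangle=(P^ah_l)(x)/\beta$. Bessel's inequality yields
$$\sum_{l=1}^k(P^ah_l)(x)^2\le3C\beta^2.$$
Sum over $a$, integrate against $\mu$, and use $(P^{\pi_l}h_l)^2\le\sum_a(P^ah_l)^2$. With (8), this gives $k\tau^2<3AC$. Hence $k<K$.

**Work.** Since $\tau^{-2}\le K$, each median uses $O(K^2\log(2|\Pi|/\delta))$ copies. A copy uses $O(KB^2)$ draws in the first test and $O(K^3s^2/\beta^2)$ in the second. Each draw costs $O(A^2(W+K))$ units and serves all pairs. Multiplying by at most $K$ rounds gives the stated bound. ∎

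## Appendix B. Proof of Proposition 3

Fix $J\ge1$ and set $\kappa=(\epsilon/(2\sqrt C))^{1/J}$. Give each refinement failure probability $\delta/(2J)$. The definition of $K$ gives
$$K\kappa^2\le193AC^3H^2\le\Lambda^{O(1)},\qquad K\le\Lambda^{O(1)}\epsilon^{-2/J}.$$
By Lemma 2, after $j\le J$ successful refinements the type satisfies
$$\beta_j=\kappa^j,\qquad s_j^2=(36C)^j,\qquad B_j^2=(9K)^j=\frac{(9K\kappa^2)^j}{\beta_j^2},\qquad W_j+K\le(3A)^jK.$$
Thus $B_j^2+s_j^2/\beta_j^2\le\Lambda^{O(J)}\epsilon^{-2}$. Training uses at most
$$U=\Lambda^{O(J)}\epsilon^{-2-14/J}\log(2|\Pi|/\delta) \tag{9}$$
units. All sample sizes are set from these nominal types, so the work bound also holds if a refinement fails.

The final backup has bias $\gamma P^\pi\Delta^\pi$. By (2), its absolute value is at most $\sqrt C\beta_J=\epsilon/2$ at every state. By (5), its second moment is at most $Cs_J^2$ at every state.

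For each $\pi$, an average of $\lceil16Cs_J^2/\epsilon^2\rceil$ runs from $\rho$ is therefore within $\epsilon$ of $\rho V^\pi$ with probability at least $3/4$. The coordinatewise median of $\lceil8\log(2|\Pi|/\delta)\rceil$ such averages is accurate for all $\pi$ with probability at least $1-\delta/2$. The work needed is again bounded by (9).

To convert units into calls, enlarge $U$ to an integer of at least $4\log(2/\delta)$. The number of transitions in $U$ units is stochastically dominated by a sum of $U$ independent geometric variables of mean $H$. By the Chernoff bound for the binomial distribution, this sum exceeds $\lceil2HU\rceil$ with probability at most $e^{-U/4}\le\delta/2$. Stop either phase, with an arbitrary output, if it would exceed this limit. Each transition costs at most $m+1$ calls.

Finally, take $J=\lceil\sqrt{\log(1/\epsilon)/\log\Lambda}\,\rceil$. Then
$$J\log\Lambda\le\log\Lambda+\sqrt{\log\Lambda\log(1/\epsilon)},\qquad\frac{\log(1/\epsilon)}J\le\sqrt{\log\Lambda\log(1/\epsilon)}.$$
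Substituting in (9) proves the proposition. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

### C.1 Proof of Theorem 4

Fix $f\in\mathcal F$, and choose $g\in\mathcal F_0$ with $\|f-g\|_{1,\mu}\le\alpha/(4C)$. By (2), $|Q_f-Q_g|\le\alpha/4$ everywhere.

At any state, Hoeffding's inequality shows that all estimates used by $\pi_g$ are within $\alpha/4$ of $Q_g$, except with probability
$$2Ae^{-m_0\alpha^2/32}\le\lambda:=\epsilon/(8H).$$
So $\pi_g$ chooses an action that is $\alpha$-greedy for $f$ with probability at least $1-\lambda$.

Define $\pi'$ by moving the remaining probability to a greedy action for $f$. Couple the two policies until they first differ. This gives
$$|V^{\pi_g}-V^{\pi'}|\le2(1-\gamma)\sum_{i\ge0}\gamma^i(i+1)\lambda=\epsilon/4.$$
Hence $V^{\pi_g}\ge V_{f,\alpha}-\epsilon/4$ at every state.

Apply Proposition 3 to $\Pi=\{\pi_g:g\in\mathcal F_0\}$, with accuracy $\epsilon/4$ and failure probability $\min\{\delta/2,\epsilon/8\}$. Condition on successful training. From any initial state, selection finds a candidate within $\epsilon/2$ of the best, except with probability $\epsilon/8$. Values lie in $[-1,1]$, so this exception costs at most $\epsilon/4$. The three losses sum to $\epsilon$, which proves the pointwise claim in (i). Inequality (4) follows because $V^{\hat\pi}\le V^*$.

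For (ii), select using $\rho$ and take a union bound over the two phases.

The action cost is $O(A\alpha^{-2}\log(16AH/\epsilon))$. The factor $A$ and the additional logarithms are absorbed by increasing $c_0$. For explicit policies, omit the net and take $m=0$. ∎

### C.2 Proof of Corollary 5

Let $\omega(f)=\sup_{x,a}(P^a|f-V^*|)(x)$, and let $\omega_*=\inf_{f\in\mathcal F}\omega(f)$. We have $|Q_f-Q_{V^*}|\le\gamma\omega(f)$. Thus a policy taking only $\alpha$-greedy actions for $f$ satisfies $T^\pi V^*\ge V^*-2\gamma\omega(f)-\alpha$. Iterating gives
$$V^*-V_{f,\alpha}\le H(2\gamma\omega(f)+\alpha).$$

By (2), $\omega_*\le C^{1/p}\inf_f\|f-V^*\|_{p,\mu}$. Moreover, $\|Tf-V^*\|_\infty\le\gamma\omega(f)$, so for all $f,f'\in\mathcal F$,
$$\omega(f')\le C^{1/p}\|f'-Tf\|_{p,\mu}+\gamma\omega(f).$$
Taking the infimum over $f'$ and then over $f$ gives $\omega_*\le C^{1/p}d_{p,\mu}(T\mathcal F,\mathcal F)+\gamma\omega_*$. Insert these two bounds on $\omega_*$ into Theorem 4(i). ∎

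## Appendix D. Proof of Theorem 6

We treat both cases together. The notation introduced here is local to this appendix.

### D.1 The Construction

Set
$$b=A/4,\qquad L=\Big\lfloor\sqrt{\frac{\log(1/\epsilon)}{3\log b}}\Big\rfloor\ge1,\qquad k=b^L,\qquad\eta=2(16\epsilon)^{1/L}.$$
Since $b\ge16$ and $\epsilon\le b^{-3L^2}$, we have $\eta\le32k^{-3}\le1/(kL)$. Since $\frac23\log A\le\log b\le\log A$, we also have
$$e^{0.23\Psi}\le k\le e^{0.58\Psi}.$$
For small enough $\epsilon_0$, it follows that $16e^{\Psi/20}\le k^{1/4}$ and, in case (i), that $4\alpha\le1/k$.

Let $\eta_1=\dots=\eta_L=\eta$. In case (i), put $\ell=L+1$ and $\eta_\ell=4\alpha$. In case (ii), put $\ell=L$. Writing $\lambda=\prod_{i=1}^\ell\eta_i$, the assumed bound on $n$ gives, in both cases,
$$n\lambda^2\le4^{L+4}k^{1/4}\le256\,k^{3/4}. \tag{10}$$

**Latent dynamics.** Actions are pairs $(a,j)\in[2b]\times\{\pm1\}$. A latent state consists of

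- a vector $v\in[2b]^k$,
- two signs $q$ and $z$,
- signs $w(\theta,i)$ for $\theta\in[k]$ and $0\le i\le\ell$.

Its reward is $z/2$, whatever the action. Under $(a,j)$, the coordinates of the next latent state are independent. The parts $v'$, $q'$ and $w'(\cdot,0)$ are uniform, $z'=jq$, and
$$\mathbb E\,w'(\theta,i)=\eta_i\,w(\theta,i-1)\,\mathbb 1\{v(\theta)=a\},\qquad1\le i\le\ell. \tag{11}$$

The initial state $x_0$ has reward zero. Under every action, it leads to a uniform latent state conditioned on $w(\theta^*,0)=1$, where $\theta^*\in[k]$ is unknown.

All transition densities relative to the uniform law are at most $2\prod_i(1+\eta_i)^k\le2e^2<15$.

**States.** Put $y=q\,w(\cdot,L)$. The *visible part* of a latent state is $(v,d)$, where
$$d=z\,w(\cdot,L+1)\ \text{ in case (i)},\qquad d=y\ \text{ in case (ii)}.$$
The *hidden part* is $(q,z,(w(\cdot,i))_{i<\ell})$. Latent states correspond bijectively to pairs of visible and hidden parts.

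An actual state other than $x_0$ consists of a visible part and a name. For each visible part, the names are partitioned into cells of a common size $D$, one cell for each hidden part. A transition draws a latent state and then a uniform name from its cell.

The family consists of all choices of $\theta^*$ and of these partitions. Let $\mu$ be uniform on the states other than $x_0$. Then A0 and A1 hold with $C=15$.

**The comparison class.** Let $\pi_\theta$ play $(v(\theta),y(\theta))$, and any fixed action at $x_0$. In case (ii), these policies depend only on the visible part, and they form $\Pi$.

In case (i), let $\mathcal F=\{f_\theta:\theta\in[k]\}$, with $f_\theta=d(\theta)$ and $f_\theta(x_0)=0$. Away from $x_0$,
$$Q_{f_\theta}(x,(a,j))=z/2+2\alpha\,j\,y(\theta)\,\mathbb 1\{v(\theta)=a\}.$$
The action of $\pi_\theta$ leads by $2\alpha$, so $V_{f_\theta,\alpha}=V^{\pi_\theta}$.

Index the states after $x_0$ by $t=0,1,\dots$. Under $\pi_{\theta^*}$, we have $z_{t+1}=w_t(\theta^*,L)$. By (11), its mean is $\eta^L$ at $t=L$ and zero otherwise. Also $z_0$ has mean zero. Therefore
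$$V^{\pi_{\theta^*}}(x_0)=2^{-L-3}\eta^L=2\epsilon. \tag{12}$$

### D.2 Removing the Names

Choose $\theta^*$ and the partitions independently and uniformly. We compare the interaction with an *ideal experiment*. There, every transition creates a new node, and names carry no information. A previously unseen state chosen by the planner is a new root with a uniform hidden part.

Reveal the partitions only as states are touched, and suppose that $i$ states have been touched so far. A transition hits one of them with probability at most $i/D$. Otherwise, its name is uniform among the untouched names for its visible part, whatever its hidden part. An untouched state chosen by the planner has a hidden part within total variation distance $i/D$ of uniform.

Training and the first $T$ steps of control touch at most $n'=2n+T(m+1)$ states besides $x_0$. Up to that time, the two experiments can therefore be coupled with failure probability $O(n'^2/D)$. Later rewards contribute at most $2^{-T}$ in absolute value. Choose $T$, and then $D$, so that the expected returns differ by at most $\epsilon/2$ for every planner.

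By (12), it now suffices to bound the average return in the ideal experiment by $\epsilon/2$. Let $\mathbb P_\theta$ be its law when $\theta^*=\theta$. Let $\mathbb P_0$ be its law when $x_0$ leads to an unconditioned uniform latent state.

### D.3 Few Signs Survive Along a Path

Give each child $x$ of $x_0$ depth zero and *survivor set* $S_x=[k]$. If $x'$ is generated from such a node, or from one of its descendants $x$, by action $(a,j)$, put
$$S_{x'}=\{\theta\in S_x:v_x(\theta)=a\}.$$

The vector $v_x$ is drawn uniformly after $S_x$ has been determined. For each fixed $a$, the size of the new set is thus binomial with mean $|S_x|/(2b)$. A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence this size exceeds $|S_x|/b+u$ with probability at most $e^{-u}$.

Take $u=\log(2bk(n+L))$. Apply a union bound over all $a$, all descendants of $x_0$ created in training, and the first $L$ nodes of the controlled path. Except with probability $1/k$, every training node of depth at least $L$, and the controlled node of depth $L$, has at most
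$$k/b^L+2u=1+2u$$
survivors. The expected maximum of these sizes is therefore at most $s:=2+2u$. Since $n\le\epsilon^{-7}$ and $b,k,L\le1/\epsilon$, we have $s=O(\log(1/\epsilon))$.

### D.4 Information Gained in Training

During training, reveal $(v,q,z,w(\cdot,\ell))$ at every node. This only helps the planner.

Join each sign $w_{x'}(\theta,i)$ to the sign $w_x(\theta,i-1)$ at its parent whenever the indicator in (11) equals one. The signs then form independent Markov trees, observed only at level $\ell$. The planner's choices depend only on past observations and its own randomness. They therefore add no factor involving unobserved signs to the likelihood.

The laws $\mathbb P_0$ and $\mathbb P_\theta$ differ only at the roots $w_x(\theta,0)$ with $x$ of depth zero. A call reveals a leaf of such a tree only if it creates a node $x'$ of depth $\ell$ with $\theta\in S_{x'}$. In that case it reveals exactly one. All other new observations are conditionally independent of this leaf and have the same conditional law under both measures.

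Let $\sigma_0,\dots,\sigma_\ell$ be the signs on the path from the root to the new leaf. Given the earlier observations, they form a Markov chain. Its $i$th transition has probabilities proportional to
$$(1+\eta_i\sigma_{i-1}\sigma_i)(1+M_i\sigma_i),$$
where $M_i\in[-1,1]$ summarizes the observations below $\sigma_i$, and $M_\ell=0$. The conditional mean of $\sigma_i$ is $(M_i+\eta_i\sigma_{i-1})/(1+\eta_iM_i\sigma_{i-1})$. As a function of $\sigma_{i-1}\in\{\pm1\}$, this is affine, with slope
$$\frac{\eta_i(1-M_i^2)}{1-\eta_i^2M_i^2}\in[0,\eta_i].$$

These transitions are the same under both measures, and only the law of $\sigma_0$ differs. So the two conditional means $a_0,a_\theta$ of the new leaf differ by at most $2\lambda$. Both have absolute value at most $\eta_\ell\le1/2$. Bounding Kullback–Leibler divergence by $\chi^2$-divergence, the call contributes at most
$$\frac{(a_0-a_\theta)^2}{1-a_\theta^2}\le6\lambda^2.$$

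Let $D_\theta=\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$, restricted to the training transcript. The chain rule and Section D.3 give
$$\sum_{\theta=1}^kD_\theta\le6\lambda^2\,\mathbb E_0\sum_{x\text{ of depth }\ell}|S_x|\le6\lambda^2ns. \tag{13}$$

### D.5 The Return During Control

At step $t$, give the controller $(v_i,z_i,y_i)_{i\le t}$. In case (ii), this includes everything it can observe.

In case (i), it also observes the vectors $d$ of real and simulated successors. Given the current latent state and the action, such a vector has independent coordinates with means $4\alpha jy_t(\theta)\mathbb 1\{v_t(\theta)=a\}$, and it affects no later state. The controller can therefore simulate these vectors itself. It can likewise simulate the vectors $v$ of simulated successors and the initial vector $d_0$, which are independent and uniform. Thus the additional calls can be ignored.

Work under $\mathbb P_\theta$, and let $S$ be the survivor set of the controlled node of depth $L$. The signs leading to $w_t(\cdot,L)$ lie on the diagonal $w_{t-i}(\cdot,L-i)$, which influences no observation before step $t$. Given the earlier observations and actions, the coordinates of $w_t(\cdot,L)$ are therefore independent. They are all fair, except that $w_L(\theta,L)$ has mean $\eta^L\mathbb 1\{\theta\in S\}$.

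The sign $q_t$ is fresh and fair. Before the action at step $t$, it is observed only through $y_t=q_tw_t(\cdot,L)$. By Bayes' rule, its conditional mean given the controller's information is
$$\eta^L\,y_t(\theta)\,\mathbb 1\{t=L,\ \theta\in S\}.$$
Since $z_{t+1}=j_tq_t$, the expected return is at most
$$2^{-L-3}\eta^L\,\mathbb P_\theta(\theta\in S)=2\epsilon\,\mathbb P_\theta(\theta\in S).$$

The set $S$ is determined by steps $0,\dots,L-1$. Its conditional law given the training transcript is thus the same under $\mathbb P_\theta$ and $\mathbb P_0$. Pinsker's and Jensen's inequalities, followed by (13) and (10), give
$$\frac1k\sum_\theta\mathbb P_\theta(\theta\in S)\le\frac{\mathbb E_0|S|}{k}+\sqrt{\frac1{2k}\sum_\theta D_\theta}\le\frac sk+\sqrt{768\,s\,k^{-1/4}}.$$
Here $s=O(\log(1/\epsilon))$, while $k\ge\exp(0.23\sqrt{\log(1/\epsilon)})$. For a small enough absolute constant $\epsilon_0$, the right side is at most $1/4$.

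The average return is therefore at most $\epsilon/2$ in the ideal experiment, and at most $\epsilon$ in the actual family. Some member of the family has expected return at most $\epsilon$, while its comparator earns $2\epsilon$ by (12). ∎
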